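# A SHORT PROOF OF UNIFORM CONSISTENCY WITH RATES FOR THE FUNCTIONAL LOCAL LINEAR ESTIMATOR OF THE CONDITIONAL DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Hebchi and Chouaf on the uniform almost complete convergence of the local linear estimator of a conditional distribution function, for i.i.d. data with a covariate in a semi-metric space. The proof consists of an exact formula for the error, elementary bounds on expectations, and one application of Bernstein's inequality. It gives the stated rate without the factor $n^{\gamma/2}$. We use their hypotheses, with slips of statement corrected and with an explicit condition on the edge of the kernel window. The original proof relies on the consequences of this condition, and two examples show that the theorem is false if it is dropped.

*Keywords:* functional data, local linear estimator, conditional distribution function, conditional quantile, bracketing, small ball probability

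*Classification:* 62G08, 62G20

## 1. INTRODUCTION

Estimating the law of a real response given a curve is a basic problem of functional statistics, since conditional medians, quantiles and prediction intervals are derived from this law. The kernel approach is presented by Ferraty and Vieu [9]. Its uniform rates were obtained by Ferraty et al. [8] in terms of small ball probabilities and covering numbers.

Barrientos-Marin et al. [1] introduced a local linear regression estimator for covariates in a semi-metric space. Demongeot et al. [4, 5] adapted it to conditional densities and distribution functions. Uniform rates were given by Messaci et al. [13] for conditional distribution functions and quantiles, and by Leulmi and Messaci [11] for generalized regression. More recently, Matsuoka and Torrent [12] treated dependent data, for a fixed transform of the response and logarithmic entropy. For covariates in $\mathbb R^d$, Xie [15] obtained rates in probability, uniform in both variables, from Vapnik–Chervonenkis properties that a general semi-metric space does not have.

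Our subject is Theorem 4.1 of Hebchi and Chouaf [10], whose proof follows the scheme of [1] and [8]. It centres two double sums at their expectations, which produces covariance terms. It then treats the denominator by a three-term decomposition, one term of which is split into four, and the numerator by a five-term decomposition. Exponential inequalities are applied separately to the pieces.

Two observations remove these steps. First, the error is an explicit function of single sums, and the sums in the denominator are those of the numerator at $y=+\infty$. One uniform estimate is therefore enough. Second, every summand lies between two functions from a list of at most $6nd_n$, whose means differ by $O(\ln n/n)$. Here $d_n$ is the number of balls covering the set of covariate values. Bernstein's inequality on this list controls the oscillation in both variables and the random fluctuation together.

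The tools are classical. The moment formula for a local linear fit is in Fan and Gijbels [7]. Bracketing goes back to Blum [2] and DeHardt [3]. Brackets built from quantiles or from a Lipschitz parameter are described in [14, Sections 2.4 and 2.7], and Escanciano [6] uses bracketing for kernel estimators. The form of the rate is familiar from [8]. Our contribution is the reduction of the theorem to this single elementary estimate.

Section 2 defines the estimator. Section 3 states the hypotheses, including the corrections and the edge condition (E), and Section 4 gives the theorem. Section 5 applies it to quantiles, and Section 6 shows that (E) cannot be omitted. The proof of the theorem consists of Section 4 and the two lemmas proved in the Appendix.

## 2. THE MODEL

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ with values in $\mathcal F\times\mathbb R$. The semi-metric $d$ on $\mathcal F$ is symmetric and satisfies the triangle inequality. Let $F^x$ be a regular version of the conditional distribution function of $Y$ given $X=x$. We write $B(x,t)$ for the closed ball and $\phi_x(t)=\mathbb P(X\in B(x,t))$.

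Fix a function $\beta:\mathcal F^2\to\mathbb R$, kernels $K$ and $H$, and positive bandwidths $h_K,h_H\to0$. All these functions, and $d$, are measurable. Put

$$K_i=K\big(d(x,X_i)/h_K\big),\qquad \beta_i=\beta(X_i,x),\qquad H_y(v)=H\big((y-v)/h_H\big).$$

The estimator of [10] is

$$\hat F^x(y)=\frac{\sum_{i,j=1}^n W_{ij}\,H_y(Y_i)}{\sum_{i,j=1}^n W_{ij}},\qquad W_{ij}=\beta_i(\beta_i-\beta_j)K_iK_j, \tag{1}$$

with $0/0=0$. In [10] the argument of $K$ is a signed distance $\delta$ with $|\delta|=d$. The sign has no effect, because the Lipschitz condition imposed there makes $K$ even.

The intercept of the weighted least squares line is given by (1) with $H_y(Y_j)$ in place of $H_y(Y_i)$. Everything below holds for both versions.

## 3. ASSUMPTIONS

Let $S_{\mathbb R}\subset\mathbb R$, and let $S_{\mathcal F}\subset\mathcal F$ be a nonempty set covered by $d_n$ balls of radius $r_n$. The letters $c,C$ denote positive constants, independent of $n,x,y$, which may change from line to line. Fix $\eta_0>0$.

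**(H1)** There is a differentiable function $\phi$ with $\phi'\le C$ on $(0,\eta_0)$ such that $0<c\phi(t)\le\phi_x(t)\le C\phi(t)$ for $x\in S_{\mathcal F}$ and $0<t<\eta_0$.

**(H2)** There are $b_1,b_2>0$ such that, for $(x,y)\in S_{\mathcal F}\times S_{\mathbb R}$, $d(x,u)\le\eta_0$ and $|y-v|\le\eta_0$,
$$|F^u(v)-F^x(y)|\le C\big(d(x,u)^{b_1}+|y-v|^{b_2}\big).$$
Since the left side is at most 1, this extends to all $(u,v)$ with a larger $C$.

**(H3)** For $x,z\in S_{\mathcal F}$ and $u\in\mathcal F$,
$$c\,d(x,u)\le|\beta(u,x)|\le C\,d(x,u),\qquad |\beta(u,x)-\beta(u,z)|\le C\,d(x,z).$$

**(H4)** $K$ is even, positive on $(-1,1)$, Lipschitz on $[-1,1]$, and zero elsewhere.

**(H5)** $H$ is a continuous distribution function with $\int|t|^{b_2}\,\mathrm dH(t)<\infty$.

**(H6)** Uniformly in $x\in S_{\mathcal F}$, we have $\mathbb E[K_1\,d(x,X_1)^2]\ge C_3h_K^2\phi_x(h_K)$ for a fixed $C_3>0$ and large $n$, and at $t=h_K$,
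$$t\int_{B(x,t)}\beta(u,x)\,\mathrm dP_X(u)=o\Big(\int_{B(x,t)}\beta^2(u,x)\,\mathrm dP_X(u)\Big). \tag{2}$$

**(H7)** $r_n=O(\ln n/n)$, $\ \ln n=O(\ln d_n)$, and $\ln d_n=o(n\phi(h_K))$.

These are the hypotheses of [10] in the form in which they are used there, or weaker ones. The differences from the printed text are as follows.

- (H2) is printed on $S_{\mathcal F}\times S_{\mathbb R}$ only, but is applied at the nearby points $(X,y-h_Ht)$. In (H3), the Lipschitz variable is the centre, as in the proof in [10]. Likewise, (H6) is used there uniformly in $x$.
- That proof takes $H'$ to be a probability density, so the compact support mentioned in its (H5) must be that of $H'$. We need neither this compactness nor the smoothness of $H$.
- The first part of (H6) is printed as a lower bound $C_3$ on $-\phi_x(h_K)^{-1}\int_{-1}^1\phi_x(zh_K,h_K)(z^2K(z))'\,\mathrm dz$. The endpoints are in reverse order for the definition given there, so we read $\phi_x(zh_K,h_K)$ as the oriented mass $-\mathbb P(zh_K\le\delta(X,x)\le h_K)$. By Fubini's theorem the expression equals $\mathbb E[K_1d(x,X_1)^2]/(h_K^2\phi_x(h_K))-K(1)$, and our inequality follows.
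- The printed (H7) implies ours. It requires $\sum_n n^{(3\gamma+1)/2}d_n^{1-\lambda}<\infty$ for some $\lambda>1$ and $\gamma\in(0,1)$, whence $\ln n=O(\ln d_n)$. It also requires $\ln d_n<n^{1-\gamma}h_H^2\phi(h_K)/\ln n$.

One more point must be made explicit. It concerns the edge of the kernel window.

**(E)** If $K(1)=0$, relation (2) also holds at $t=\rho h_K$ for each fixed $\rho\in(0,1)$, uniformly in $x\in S_{\mathcal F}$. If $K(1)>0$, the derivative bound of (H1) applies to the $\phi_x$ themselves: $\phi_x(t)-\phi_x(s)\le C(t-s)$ for $0<s<t<\eta_0$ and $x\in S_{\mathcal F}$.

If the Lipschitz condition on $K$ in [10] is read on the whole line, and the $o(\cdot)$ in (2) as a limit for $t\to0$, then (E) holds automatically. Under other readings it is an addition, and Section 6 shows that the theorem fails without it. It serves only to justify two estimates that the proof in [10] also uses (Remark 4.4).

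## 4. ASYMPTOTIC RESULTS

We write $Z_n=O_{a.co.}(a_n)$ if $|Z_n|\le Ca_n$ outside events whose probabilities are summable. Set

$$h=h_K,\qquad p=\phi(h_K),\qquad \varepsilon_n=\sqrt{\frac{\ln d_n}{np}},$$

so that $\varepsilon_n\to0$ by (H7). Put $H_{-\infty}=0$ and $H_{+\infty}=1$. For $\ell=0,1,2$, define

$$g_\ell^x(u)=K\Big(\frac{d(x,u)}h\Big)\Big(\frac{\beta(u,x)}h\Big)^{\ell},\qquad M_\ell(x,y)=\frac1{np}\sum_{i=1}^n g_\ell^x(X_i)H_y(Y_i),$$

$$S_\ell=M_\ell(x,+\infty),\qquad R_\ell=M_\ell(x,y)-F^x(y)S_\ell .$$

**Theorem 4.1.** Under (H1)–(H7) and (E),

$$\sup_{x\in S_{\mathcal F}}\sup_{y\in S_{\mathbb R}}|\hat F^x(y)-F^x(y)|=O\big(h_K^{b_1}+h_H^{b_2}\big)+O_{a.co.}\left(\sqrt{\frac{\ln d_n}{n\,\phi(h_K)}}\right).$$

In particular, the bound holds with $n^{1-\gamma}$ in place of $n$, which is the rate stated in [10].

Expanding the double sums in (1) gives

$$\hat F^x(y)-F^x(y)=\frac{S_0R_2-S_1R_1}{S_0S_2-S_1^2} \tag{3}$$

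whenever the denominator is nonzero. For the least squares version, the numerator is $S_2R_0-S_1R_1$. We combine (3) with two lemmas, which are proved in the Appendix.

**Lemma 4.2.** Under (H1)–(H6) and (E), for large $n$, all $(x,y)\in S_{\mathcal F}\times S_{\mathbb R}$ and $\ell=0,1,2$,

$$|\mathbb ES_\ell|\le C,\qquad |\mathbb ER_\ell|\le C\big(h_K^{b_1}+h_H^{b_2}\big),\qquad \mathbb ES_0\,\mathbb ES_2-(\mathbb ES_1)^2\ge c .$$

**Lemma 4.3.** Under the assumptions of Theorem 4.1,

$$\max_{\ell=0,1,2}\ \sup_{x\in S_{\mathcal F}}\ \sup_{-\infty\le y\le+\infty}|M_\ell(x,y)-\mathbb EM_\ell(x,y)|=O_{a.co.}(\varepsilon_n).$$

*Proof of Theorem 4.1.* By Lemma 4.3, outside events of summable probabilities, every $S_\ell$ and $R_\ell$ is within $C\varepsilon_n$ of its mean, for all $x$ and $y$ at once. For large $n$, Lemma 4.2 then gives

$$|S_\ell|\le C,\qquad |R_\ell|\le C\big(h_K^{b_1}+h_H^{b_2}+\varepsilon_n\big),\qquad S_0S_2-S_1^2\ge c/2 .$$

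Insert these bounds in (3). □

**Remark 4.4.** Conditions (H6) and (E) are used only to obtain two estimates. One is the last bound of Lemma 4.2. The other, needed when $K(1)>0$, is the bound $O(r_n)$ for the probability of a shell of radius $h_K$ and width $O(r_n)$. Both are asserted in the proof of Lemma 4.2 of [10], as $Q_1=O(1)$ and $\mathbb E[Z_1]=O(\epsilon/\phi(h_K))$. Our proof therefore also applies when (H6) and (E) are replaced by any conditions that make these two estimates true.

## 5. APPLICATION: CONDITIONAL QUANTILE ESTIMATION

Fix $\theta\in(0,1)$, let $F^x(t_\theta(x))=\theta$, and put $\hat t_\theta(x)=\inf\{y\in S_{\mathbb R}:\hat F^x(y)\ge\theta\}$. In place of the conditions in [10, Section 5], we assume directly a growth bound at the quantile.

**(H8)** There are $c_0,\eta>0$ and $j\ge1$ such that, for $x\in S_{\mathcal F}$ and $|s|\le\eta$, we have $t_\theta(x)+s\in S_{\mathbb R}$ and $|F^x(t_\theta(x)+s)-\theta|\ge c_0|s|^j$.

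**Corollary 5.1.** Under the assumptions of Theorem 4.1 and (H8),

$$\sup_{x\in S_{\mathcal F}}|\hat t_\theta(x)-t_\theta(x)|^j=O\big(h_K^{b_1}+h_H^{b_2}\big)+O_{a.co.}(\varepsilon_n).$$

## 6. STUDY OF THE EDGE CONDITION

This section is not needed for the proof. It shows that, for either type of kernel, (H1)–(H7) alone do not imply uniform consistency.

In both examples $Y$ is uniform on $S_{\mathbb R}=[0,1]$ and independent of $X$, and $H'$ is a smooth density with compact support. Thus (H2) and (H5) hold. We shall have $h_H=h\ge1/\ln n$, $\phi(h)\ge h$, $r_n=1/n$ and $n\le d_n\le2n$. Hence (H7) holds, in its printed form as well.

**Example 6.1 ($K(1)=0$).** Take $\mathcal F=\mathbb R$, $S_{\mathcal F}=\{0\}$ and $K(t)=(1-t^2)^2$ on $[-1,1]$. Let $a_1=1/4$ and $a_{m+1}=e^{-2/a_m}$. For each $m$, the law of $X$ has an atom of mass $a_m$ at $-a_m$, and mass $a_m$ spread over $I_m=(a_m/2,a_m)$ with a symmetric triangular density. The remaining mass is at 1.

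Set $\beta(u,0)=a_m$ for $u\in I_m$, and $\beta(u,x)=u-x$ in all other cases. For large $n$, let $h$ be the smallest $a_m$ with $a_m\ge1/\ln n$.

Conditions (H3) and (H4) are clear. Condition (H1) holds with $\phi(t)=\mathbb P(0<X\le t)$, since $\phi'\le4$ and $\phi\le\phi_0\le2\phi$ on $(0,1)$. When $h=a_m$, the mass on $I_m$ gives the first part of (H6), and the left side of (2) is zero.

Now take $n=\lceil e^{1/a_m}\rceil$. Then $h=a_m$ and $n\phi_0(a_{m+1})\to0$. With probability tending to one, all observations with $K_i>0$ lie in $I_m$ and so have the same $\beta_i$. All the $W_{ij}$ then vanish, and $\hat F^0(1/2)=0$, whereas $F^0(1/2)=1/2$.

**Example 6.2 ($K(1)>0$).** Take $K(t)=1.01-t^2$ on $[-1,1]$. A point $u$ of $\mathcal F=S_{\mathcal F}$ is a binary sequence $(u_k)_{k\ge1}$ together with a sign $\sigma(u)$. The digits and the sign of $X$ are independent and fair. Put

$$N_k=2^{k+3},\qquad L_k=N_k+2^{N_k},\qquad \iota_k(u)=N_k+1+\sum_{i\le N_k}2^{i-1}u_i\in(N_k,L_k].$$

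If the sequences $x$ and $u$ first differ at index $k$, with $x_k=1$ and $u_k=0$, set

$$d(x,u)=d(u,x)=2^{-k}+2^{-L_k}x_{\iota_k(u)}.$$

Equal sequences are at distance zero. To check the triangle inequality, label three distinct sequences so that $x,x'$ first differ from $u$ at $k$, and from each other at $k'>k$. Then $d(x,x')\le2^{-k}$. Also, $d(x,u)=d(x',u)$ if $k'>L_k$, and otherwise these distances differ by at most $2^{-L_k}\le d(x,x')$.

Let $\beta(u,x)=\sigma(u)d(u,x)$ and $h=2^{-m}$, where $m=\lfloor\log_2\ln n\rfloor$. Then (H3) and (H4) hold, and (H1) holds with $\phi(t)=t$. The cylinders of length $\lceil\log_2n\rceil$ provide the covering. The left side of (2) vanishes by symmetry. The points that first differ from $x$ at index $m+1$ show that $\mathbb E[K_1d(x,X_1)^2]/(h^2\phi_x(h))\ge0.04>K(1)$ for large $n$. So (H6) holds, even in the integral form discussed in Section 3.

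Since $n^22^{-N_m}\to0$, the indices $\iota_m(X_i)$ are distinct with probability tending to one. On this event, choose $x$ with $x_{\iota_m(X_i)}=\mathbf 1\{Y_i>1/2\}$ and all other digits equal to 1. An observation that first differs from $x$ at index $m$ then lies in $B(x,h)$ exactly when $Y_i\le1/2$. For all other observations, replacing $x$ by $(1,1,\dots)$ changes $g_\ell^x$ by $O(2^{-N_m}/h)=o(h)$.

At $(x,1/2)$, the quantities $S_\ell$ and $R_\ell$ therefore agree up to $o(1)$ with i.i.d. averages of variance $O(1/(nh))$. The means of these averages are zero for $S_1$ and $R_1$, lie in $[c,C]$ for $S_0$ and $S_2$, and tend to $K(1)/4$ for $R_0$ and $R_2$. By (3) and Chebyshev's inequality, the uniform error exceeds a positive constant with probability tending to one.

## 7. APPENDIX

Throughout, $n$ is large. By (H3) and (H4),

$$|g_\ell^x|\le C\,\mathbf 1_{B(x,h)}\qquad(x\in S_{\mathcal F}). \tag{4}$$

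*Proof of Lemma 4.2.* The first bound follows from (4) and (H1). By Fubini's theorem,

$$\mathbb E[H_y(Y)\mid X=u]=\int F^u(y-h_Ht)\,\mathrm dH(t).$$

For $u\in B(x,h)$, this differs from $F^x(y)$ by at most $C(h^{b_1}+h_H^{b_2})$, by (H2) and (H5). Together with (4) and (H1), this gives the second bound.

For the third, take $\rho=1$ if $K(1)>0$. Otherwise take $\rho\in(0,1)$ such that $K\le C_3/2$ on $[\rho,1]$. In both cases $\kappa=\min_{[0,\rho]}K>0$. Put

$$B=B(x,\rho h),\qquad m_\ell=\mathbb E\big[(\beta_1/h)^\ell\,\mathbf 1_B(X_1)\big].$$

The complement of $B$ contributes at most $C_3h^2\phi_x(h)/2$ to the expectation in (H6). Hence $m_2\ge cp$, by (H1), (H3) and the boundedness of $K$. Moreover, $m_0\ge cm_2$ by (H3), and $m_1=o(m_2)$ by (2) at $t=\rho h$. Restricting the expectation below to $X_1,X_2\in B$, we get

$$p^2\big(\mathbb ES_0\,\mathbb ES_2-(\mathbb ES_1)^2\big)=\frac{\mathbb E[K_1K_2(\beta_1-\beta_2)^2]}{2h^2}\ge\kappa^2(m_0m_2-m_1^2)\ge cp^2. \qquad\square$$

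*Proof of Lemma 4.3.* Write $Pf=\mathbb Ef(X,Y)$ and $P_nf=n^{-1}\sum_if(X_i,Y_i)$. Bernstein's inequality [14, Lemma 2.2.9] states that, if $|f|\le b$ and $Pf^2\le\sigma^2$, then for $t>0$,

$$\mathbb P\big(|P_nf-Pf|>t\big)\le2\exp\Big(-\frac{nt^2}{2\sigma^2+4bt/3}\Big).$$

*Scales.* Lemma 4.2 gives $\mathbb ES_2\ge c$. Hence, for a fixed $x\in S_{\mathcal F}$, we have $p\le C\,\mathbb P(0<d(x,X)\le h)\to0$. Since $\phi'\le C$, it follows that $\phi(t)\le Ct$ on $(0,\eta_0)$. Put $r=2r_n$. By (H7),

$$r+\frac1n\le C\,\frac{\ln d_n}n=Cp\,\varepsilon_n^2. \tag{5}$$

In particular, $r\le h$.

*Brackets.* Cover $S_{\mathcal F}$ by at most $d_n$ balls $B(z,r)$ with centres $z\in S_{\mathcal F}$, which is possible because the radius has been doubled. Since $y\mapsto\mathbb EH_y(Y)$ is a continuous distribution function, there are points $-\infty=y_0<\dots<y_n=+\infty$ with $\mathbb EH_{y_j}(Y)=j/n$.

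For $x\in S_{\mathcal F}\cap B(z,r)$ and $y\in[y_{j-1},y_j]$, we claim that

$$|g_\ell^x(u)H_y(v)-g_\ell^z(u)H_{y_j}(v)|\le e_{zj}(u,v), \tag{6}$$

where

$$e_{zj}(u,v)=C\Big[\frac rh\,\mathbf 1_{B(z,2h)}(u)+K(1)\,\mathbf 1\{h-r<d(z,u)\le h+r\}+H_{y_j}(v)-H_{y_{j-1}}(v)\Big].$$

Indeed, $g_\ell^x$ and $g_\ell^z$ vanish outside $B(z,2h)$. On that ball, their factors $(\beta/h)^\ell$ are bounded and differ by at most $Cr/h$, by (H3). Next, $K$ is the sum of a Lipschitz function on $\mathbb R$ and $K(1)\mathbf 1_{[-1,1]}$, while $|d(x,u)-d(z,u)|\le r$. These facts account for the first two terms. The remaining difference comes from (4) and the monotonicity of $H$.

We have $0\le e_{zj}\le C$. By the bound $\phi_z(2h)\le Ch$, condition (E) and (5),

$$Pe_{zj}\le C(r+1/n)\le Cp\,\varepsilon_n^2. \tag{7}$$

*Union bound.* Consider the functions $f^\pm=g_\ell^zH_{y_j}\pm e_{zj}$, of which there are at most $6nd_n$. By (4), (H1) and (7), they satisfy $|f^\pm|\le C$ and $P(f^\pm)^2\le Cp$. For $A\ge1$, Bernstein's inequality gives

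$$\mathbb P\Big(\max_{f^\pm}|P_nf^\pm-Pf^\pm|>Ap\,\varepsilon_n\Big)\le12\,nd_n\,e^{-cAnp\varepsilon_n^2}=12\,n\,d_n^{\,1-cA},$$

with $c$ independent of $A$. Since $\ln n=O(\ln d_n)$, the right side is summable for a large fixed $A$.

By (6), each $f=g_\ell^xH_y$ satisfies $f^-\le f\le f^+$ for one of these pairs. Outside the event just bounded, we therefore have

$$P_nf-Pf\le(P_nf^+-Pf^+)+2Pe_{zj}\le Ap\,\varepsilon_n+Cp\,\varepsilon_n^2 .$$

Using $f^-$ gives the same bound for $Pf-P_nf$. Since $M_\ell(x,y)=P_nf/p$, the lemma follows. □

*Proof of Corollary 5.1.* Outside events of summable probabilities, the uniform error in Theorem 4.1 is at most $\Delta_n=C(h_K^{b_1}+h_H^{b_2}+\varepsilon_n)$. Put $s=(2\Delta_n/c_0)^{1/j}$, which is at most $\eta$ for large $n$. By (H8) and the monotonicity of $F^x$, we have $\hat F^x(t_\theta(x)+s)>\theta$, and $\hat F^x(y)<\theta$ for all $y\in S_{\mathbb R}$ with $y\le t_\theta(x)-s$. Hence $|\hat t_\theta(x)-t_\theta(x)|\le s$. □
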